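# A Short Proof of the Scaling Laws for Dynamic Mini-Batch SGD in Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhou and Zhou (2026) derived scaling laws for one-pass and multi-pass SGD in sketched linear regression, with warmup–stable–decay stepsizes and arbitrary batch schedules. We give a short proof of both laws. Its only random-matrix input is the classical bound on the extreme singular values of a Gaussian matrix. One comparison lemma handles both the sketch and the sample, and one ridge functional gives the approximation error and both biases. One identity for the training residuals bounds the multi-pass fluctuation from above and below, with no leave-one-out process. The argument also removes the $\log N$ gap in the multi-pass law. As in the original proof, multi-pass expectations are taken on a stability event, and we show that the law is false without this restriction.

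## 1 Introduction

Sketched linear regression is one of the few models in which scaling laws can be proved with matching upper and lower bounds. Lin et al. (2024) analyzed one-pass SGD in this model, and Lin, Wu and Bartlett (2025) added data reuse. Chen, Zhou and Zhou (2026), henceforth CZZ, treated warmup–stable–decay (WSD) stepsizes and time-varying batches. They showed that the batch schedule enters the risk through a single influence-weighted average.

Their proof estimates each component of the risk by its own argument. It uses block resolvent identities, trace rearrangement inequalities, a collection of concentration lemmas, and a leave-one-out analysis of gradient descent (GD). We reprove both of their main theorems without these tools. Our contributions are the following.

- **One argument for approximation and bias.** Above level $n^{-a}$, a Gaussian matrix with $n$ rows preserves a power-law covariance up to constants. This determines the value of a ridge problem, from which the approximation error and both biases follow.
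- **A direct and sharp fluctuation bound.** We compute the second moment of the training residuals and control its signal part by rotation invariance. The upper and lower bounds match up to constants.
- **A telescoping evaluation of the total influence.** In each eigendirection, the influence weights are the squared increments of a monotone sequence in $[0,1]$. The three WSD phases need no separate summation.

**Notation.** The symbols $\lesssim$, $\asymp$ and $\Theta$ hide constants and never logarithms. Constants depend only on $a,b,c_{\rm s},c_{\rm d}$ and the constants implicit in the hypotheses. They are uniform in the small parameters $c,c_1$ below. For positive semidefinite (PSD) matrices, $\lesssim$ and $\asymp$ refer to the order $\preceq$. We write $A+\alpha$ for $A+\alpha I$, and $\|v\|_A^2=v^\top Av$.

## 2 Preliminaries

**Problem setup.** A pair $(x,y)$ has input covariance $H=\operatorname{diag}(\lambda_1\ge\lambda_2\ge\cdots)$ and regression vector $w^*$. The sketch $S$ has $M$ rows and independent $\mathcal N(0,1/M)$ entries. The sketch, the inputs and $w^*$ are independent. Put
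$$z=Sx,\qquad \Sigma=SHS^\top,\qquad R_M(u)=\mathbb E_{x,y}(y-z^\top u)^2,\qquad u^*=\Sigma^{-1}SHw^*.$$
The eigenvalues of $\Sigma$ are $\mu_1\ge\dots\ge\mu_M$. Given $N\ge2$ independent samples, let $Z$ have rows $z_i^\top$, and let $\widehat\Sigma=Z^\top Z/N$.

**Optimization procedures.** For a horizon $J$, fix $1\le J_{\rm w}<J_{\rm s}<J$ with $J_{\rm s}-J_{\rm w}\ge c_{\rm s}J$ and $J-J_{\rm s}\ge c_{\rm d}J$. The WSD stepsizes are
$$\gamma_t=\begin{cases}\gamma t/J_{\rm w},&t\le J_{\rm w},\\ \gamma,&J_{\rm w}<t\le J_{\rm s},\\ \gamma J^{-(t-J_{\rm s})/(J-J_{\rm s})},&J_{\rm s}<t\le J.\end{cases}$$
Each procedure starts at $u_0=0$ and iterates
$$u_t=u_{t-1}+\frac{\gamma_t}{B_t}\sum_{i\in I_t}z_i(y_i-z_i^\top u_{t-1}),\qquad |I_t|=B_t,$$
with deterministic batch sizes $B_t$.

1. **Normal GD** has $J=L$ and $I_t=[N]$. Its iterates are written $\theta_t$.
2. **One-pass batch SGD** has $J=T$, and the batches partition $[N]$.
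3. **Multi-pass batch SGD** has $J=L$, and the $I_t$ are independent uniform subsets of $[N]$ of the prescribed sizes.

## 3 Main Results

**Assumption 1 (Data).** We have $x\sim\mathcal N(0,H)$ with $\lambda_i\asymp i^{-a}$ for all $i\ge1$, where $a>1$. Given $w^*$, the label is $y=\langle x,w^*\rangle+\varepsilon$, where $\varepsilon$ is independent of $x$ with mean zero and variance $\sigma^2\asymp1$.

**Assumption 2 (Source condition).** The vector $\beta=H^{1/2}w^*$ satisfies $\mathbb E\beta_i\beta_j=0$ for $i\ne j$ and $\mathbb E\beta_i^2\asymp i^{-b}$, where $1<b<a+1$.

**Assumption 3 (Stability).** Multi-pass expectations are conditional on an event $\mathcal G$, determined by $(S,Z)$ and with $\mathbb P(\mathcal G\mid S)\ge1/2$, on which
$$\textbf{A. }\ \gamma\|\widehat\Sigma\|\le1,\qquad\qquad \textbf{B. }\ \gamma\max_i\|z_i\|^2\le\tfrac12 .$$

**Interpretation.** Gaussian inputs are unbounded, so a stability condition can hold only on an event. CZZ assume $\gamma\|\widehat\Sigma\|\le c_0<1$, and they prove their fluctuation upper bound on the event $\gamma\max_i\|z_i\|^2\le1/8$ (their Appendix I.4). Under the stepsize condition of Theorem 3.2, both hold with probability at least $1-1/N$, by (3) below. Their intersection is therefore an admissible $\mathcal G$.

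We use part B only for the fluctuation upper bound. Proposition I.1 shows that contraction of $\widehat\Sigma$ alone cannot give that bound.

Following CZZ, define the influence weights and their averages by
$$\kappa_t=\gamma_t^2\sum_{j=1}^M\mu_j^2\prod_{s=t+1}^J(1-\gamma_s\mu_j)^2,\qquad \frac1{B_{\rm eff}}=\frac{\sum_t\kappa_t/B_t}{\sum_t\kappa_t},\qquad \rho_{\rm eff}=\frac{\sum_t\rho_t\kappa_t}{\sum_t\kappa_t},$$
where $\rho_t=(N-B_t)/(B_t(N-1))$. Write
$$\mathcal E(u)=R_M(u)-\sigma^2=\|\beta-H^{1/2}S^\top u\|^2,\qquad m_Q=u^*-\prod_{t=1}^J(I-\gamma_tQ)\,u^*.$$
Expectations are over $w^*$, the data and the batches, with $S$ fixed.

**Proposition 3.1 (Risk decompositions).** With $\mathrm{Approx}=\mathbb E\,\mathcal E(u^*)$,
$$\mathbb E\,\mathcal E(u_T^{\rm op})=\mathrm{Approx}+\underbrace{\mathbb E\|m_\Sigma-u^*\|_\Sigma^2}_{\rm Bias}+\underbrace{\mathbb E\|u_T^{\rm op}-m_\Sigma\|_\Sigma^2}_{\rm Var},$$
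$$\mathbb E\,\mathcal E(u_L^{\rm mp})=\mathrm{Approx}+\underbrace{\mathbb E\|m_{\widehat\Sigma}-u^*\|_\Sigma^2}_{\rm GD\,Bias}+\underbrace{\mathbb E\|\theta_L-m_{\widehat\Sigma}\|_\Sigma^2}_{\rm GD\,Var}+\underbrace{\mathbb E\|u_L^{\rm mp}-\theta_L\|_\Sigma^2}_{\rm Fluc}.$$

In both theorems, $c$ and $c_1$ are sufficiently small constants. The conclusions hold with probability $1-\exp(-\Omega(M))$ over $S$, simultaneously for all batch schedules.

**Theorem 3.1 (One-pass scaling law).** Let Assumptions 1 and 2 hold, with $\gamma T/\log T\gtrsim1$ and $\gamma\le c$. Then
$$\mathrm{Approx}+\mathrm{Bias}\asymp M^{1-b}+(\gamma T)^{\frac{1-b}a},\qquad \mathrm{Var}\asymp\frac{\log T}{TB_{\rm eff}}\min\Big\{M,\Big(\frac{\gamma T}{\log T}\Big)^{1/a}\Big\}.$$

**Theorem 3.2 (Multi-pass scaling law).** Let Assumptions 1–3 hold, with
$$\frac{\gamma L}{\log L}\gtrsim1,\qquad \gamma\le\frac c{\log N},\qquad(\gamma L)^{1/a}\le c_1M,\qquad\gamma L\log N\le c_1N.$$
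Then
$$\mathrm{Approx}\asymp M^{1-b},\qquad \mathrm{GD\,Bias}\asymp(\gamma L)^{\frac{1-b}a},\qquad \mathrm{GD\,Var}\asymp\frac{(\gamma L)^{1/a}}N,$$
$$\mathrm{Fluc}\asymp\rho_{\rm eff}\frac{\log L}L\Big(\frac{\gamma L}{\log L}\Big)^{1/a}.$$

**Interpretation.** These are Theorems 3.1 and 3.2 of CZZ, term by term, except that their upper bound on Fluc has an additional factor $\log N$.

**Remark 3.1 (Variants).** Sampling with replacement only changes $\rho_t$ to $1/B_t$. If the algorithm returns $0$ whenever part B fails, the law for the total risk holds without conditioning, because failure contributes $O(1/N)$.

### 3.1 Discussion and Related Works

**Earlier proofs.** The statements, decompositions and weights $\kappa_t$ above come from CZZ. The estimates $\mu_j\asymp j^{-a}$ and $\mathrm{Approx}\asymp M^{1-b}$ are due to Lin et al. (2024). The closest earlier multi-pass analysis is that of Lin, Wu and Bartlett (2025). They enforce stability by clipping the stepsize, bound the fluctuation through leave-one-out iterates, and also leave a logarithmic gap. We assume no lemma from these papers.

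**Borrowed ideas.** Head–tail splitting of a spectrum is standard (Bartlett et al., 2020). So are regularized covariance comparisons, both for samples (Caponnetto and De Vito, 2007; Pillaud-Vivien et al., 2018) and for random features (Avron et al., 2017). Our ridge functional is a squared $K$-functional, as in Smale and Zhou (2003). The comparison of early stopping with ridge regression is classical; see Ali et al. (2019).

Identity (7) is the usual Volterra expansion of SGD. Versions appear in Paquette et al. (2022) and Li et al. (2025), and for discrete joint schedules in Wang, Liu and Chen (2026). Inserting a crude uniform covariance bound into such an expansion follows Jain et al. (2017) and CZZ. What we add is the common treatment of the two biases, the residual argument of Appendix G, and the evaluation in Lemma F.2.

### 3.2 Proof sketch

Lemma H.1 is applied once to $S$ and once to $Z$. The first application evaluates
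$$\Phi(\alpha)=\mathbb E\min_u\{\mathcal E(u)+\alpha\|u\|^2\}.$$
The second lets us exchange $\Sigma+\alpha$ and $\widehat\Sigma+\alpha$.

Noiseless GD attains $\Phi(\alpha)$ up to a constant at $\alpha\asymp1/(\gamma J)$, which bounds both its risk and its norm. Testing it against $\Phi(\delta\alpha)$ for a small $\delta$ gives the matching lower bound.

Var and Fluc are sums of orthogonal martingale increments. We show that increment $t$ contributes order $\kappa_t/B_t$ or $\rho_t\kappa_t$, respectively, and then sum the $\kappa_t$.

## 4 Conclusion

Both scaling laws follow from one Gaussian comparison and elementary second-moment identities. The logarithmic gap in the multi-pass law came from the method of proof: $\sum_t\rho_t\kappa_t$ determines the fluctuation up to constants for every batch schedule.

---

# Supplementary Material

## A Appendix Preliminaries

### A.1 Conventions

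Fix $S$ in the event of Lemma H.2(i), on which $\mu_j\asymp j^{-a}$. The lemmas of Appendix H use nothing from Appendices B–G. We have $\operatorname{tr}\Sigma\asymp1$, so we may assume $\gamma\operatorname{tr}\Sigma\le1/4$. Comparison with an integral gives, for $\alpha>0$,
$$\operatorname{tr}\big(\Sigma(\Sigma+\alpha)^{-1}\big)\le\sum_j\min\{1,\mu_j/\alpha\}\lesssim\min\{M,\alpha^{-1/a}\}.\tag{1}$$

The norms $\|\cdot\|_{L^q}$ are taken over $Z$ with $w^*$ fixed. Conditioning on $\mathcal G$ at most doubles them, and it leaves $w^*$ independent of $Z$.

For a fixed PSD matrix $A$, the form $z^\top Az$ is a combination of $\chi_1^2$ variables with nonnegative weights summing to $\operatorname{tr}(A\Sigma)$. The triangle inequality gives
$$\|z^\top Az\|_{L^q}\lesssim q\operatorname{tr}(A\Sigma)\qquad(q\ge1).\tag{2}$$
Markov's inequality with $q=2\log N$ and a union bound then give
$$\mathbb P\big(\max_i\|z_i\|^2>C\log N\big)\le1/N.\tag{3}$$

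We treat the two methods together. In the one-pass case, set $(J,Q)=(T,\Sigma)$ and redefine $\rho_t=1/B_t$. In the multi-pass case, set $(J,Q)=(L,\widehat\Sigma)$. Let $\omega\ge1$ be the smallest number such that
$$\omega^{-1}(\Sigma+\alpha)\preceq Q+\alpha\preceq\omega(\Sigma+\alpha)\tag{4}$$
for $\alpha=N^{-a}$. Then (4) also holds for all larger $\alpha$. When $Q=\Sigma$, it holds for every $\alpha$ with $\omega=1$.

### A.2 Scalar filters

Define
$$\Gamma_t=\sum_{s>t}\gamma_s,\qquad\alpha_t=\frac1{1+\Gamma_t},\qquad P_{s,t}(\mu)=\prod_{s<k\le t}(1-\gamma_k\mu),\qquad P_t=P_{t,J}.$$
The stable phase gives $\Gamma_0\asymp\gamma J\gtrsim1$, so $\alpha_0\asymp1/(\gamma J)$.

In the multi-pass case, $1\lesssim\gamma L\le c_1N/\log N$. Thus a small $c_1$ forces $N$ to be large, and $N^{-a}\lesssim c_1\alpha_t$. In particular, (4) applies at every $\alpha_t$.

For $0\le\gamma\mu\le1$,
$$1-\Gamma_t\mu\le P_t(\mu)\le e^{-\Gamma_t\mu}\le\frac1{1+\Gamma_t\mu}.\tag{5}$$
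The terms $\gamma_s\mu P_{s,t}=P_{s,t}-P_{s-1,t}$ telescope. Together with (5) and $0\le P_{s,t}\le1$, this yields
$$\sum_{s\le t}\gamma_s^2\mu P_{s,t}(\mu)^2\le\gamma,\qquad \phi(\mu):=\sum_{s=1}^J\gamma_sP_s(\mu)=\frac{1-P_0(\mu)}\mu\asymp\frac1{\mu+\alpha_0}.\tag{6}$$

### A.3 The noise identity and the risk decomposition

Let $\eta=y-z^\top u^*$. Given $w^*$, the variables $z$ and $\langle x,w^*\rangle-z^\top u^*$ are jointly Gaussian and uncorrelated. Hence $\eta$ is independent of $z$. It has mean zero and variance $\sigma_*^2=R_M(u^*)\ge\sigma^2$. Moreover,
$$R_M(u)=\sigma_*^2+\|u-u^*\|_\Sigma^2,\qquad \mathbb E R_M(0)=\sigma^2+\mathbb E\|\beta\|^2\asymp1.$$

The *sampling law* is the population law in the one-pass case and the empirical law in the multi-pass case. Let $V(u)$ be the covariance of $z(y-z^\top u)$ under this law, and let $\bar u_t$ be exact GD for it. Thus $\bar u_T=m_\Sigma$ in the one-pass case and $\bar u_t=\theta_t$ in the multi-pass case. Write $\mathbb E'$ for expectation given $w^*$ in the first case and given $(w^*,Z)$ in the second.

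The difference $\Delta_t=u_t-\bar u_t$ satisfies
$$\Delta_t=(I-\gamma_tQ)\Delta_{t-1}+\gamma_t\xi_t,$$
where $\xi_t$ is the batch average of $z(y-z^\top u_{t-1})$ minus its mean under the sampling law.

Condition on the past, including the whole dataset in the multi-pass case. Then $\xi_t$ has mean zero and covariance $\rho_tV(u_{t-1})$. Indeed, two distinct draws without replacement have cross-covariance $-V/(N-1)$, and $\frac1{B_t}(1-\frac{B_t-1}{N-1})=\rho_t$. Orthogonality of martingale increments gives
$$C_t:=\mathbb E'\Delta_t\Delta_t^\top=\sum_{s\le t}\rho_s\gamma_s^2P_{s,t}(Q)W_{s-1}P_{s,t}(Q),\qquad W_s:=\mathbb E'V(u_s).\tag{7}$$
Var and Fluc both equal $\mathbb E\operatorname{tr}(\Sigma C_J)$ in their respective cases. By (6) and $\rho_s\le1$,
$$W_s\preceq FQ\ \text{ for all }s<J\quad\Longrightarrow\quad C_t\preceq\gamma FI\ \text{ for all }t\le J.\tag{8}$$

*Proof of Proposition 3.1.* We have $\mathcal E(u)=\mathcal E(u^*)+\|u-u^*\|_\Sigma^2$. With $\boldsymbol\eta=(\eta_i)_{i\le N}$, unrolling GD gives
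$$\theta_L=m_{\widehat\Sigma}+\phi(\widehat\Sigma)Z^\top\boldsymbol\eta/N.\tag{9}$$
All cross terms vanish, because $\Delta_J$ and $\boldsymbol\eta$ are conditionally centered. ∎

## B Assembling the Proofs of the Main Theorems

*Proof of Theorem 3.1.* Lemma D.1 gives Approx + Bias. Lemma F.1 gives $\mathrm{Var}\asymp B_{\rm eff}^{-1}\sum_t\kappa_t$, and Lemma F.2 evaluates the sum. ∎

*Proof of Theorem 3.2.* Lemma C.1 gives $\mathrm{Approx}=\Phi(0)\asymp M^{1-b}$. Lemma D.1 gives
$$\mathrm{Approx}+\mathrm{GD\,Bias}\asymp M^{1-b}+(\gamma L)^{(1-b)/a}.$$
Since $M^{1-b}\le c_1^{b-1}(\gamma L)^{(1-b)/a}$ and $c_1$ is small, subtraction gives the order of GD Bias. Lemma E.1 gives GD Var. Lemma G.1 gives $\mathrm{Fluc}\asymp\rho_{\rm eff}\sum_t\kappa_t$. Lemma F.2 evaluates the sum, and its minimum is attained by the second entry. ∎

## C Approximation Error

Put $\nu=(b-1)/a\in(0,1)$.

**Lemma C.1 (Ridge functional).** For $0\le\alpha\le1$,
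$$\Phi(\alpha):=\mathbb E\min_u\{\mathcal E(u)+\alpha\|u\|^2\}\asymp M^{1-b}+\alpha^\nu.$$

*Proof.* Let $\widetilde H=H^{1/2}S^\top SH^{1/2}$. For $\alpha>0$, the minimum equals $\alpha\beta^\top(\widetilde H+\alpha)^{-1}\beta$. If $\alpha\ge M^{-a}$, then $\widetilde H+\alpha\asymp H+\alpha$ by Lemma H.2(i). Inversion reverses the PSD order, so
$$\Phi(\alpha)\asymp\sum_{i\ge1}i^{-b}\min\{1,\alpha i^a\}\asymp\alpha^\nu.$$
The last step splits the sum at $i=\alpha^{-1/a}$ and uses $1<b<a+1$.

Since $\Phi$ is nondecreasing, it remains to show $\Phi(0)\gtrsim M^{1-b}$. Let $\Pi$ be the orthogonal projection onto the range of $\widetilde H$. Its diagonal entries lie in $[0,1]$ and sum to $M$. Therefore
$$\Phi(0)=\sum_i(1-\Pi_{ii})\,\mathbb E\beta_i^2\gtrsim M^{-b}\sum_{i\le2M}(1-\Pi_{ii})\ge M^{1-b}.\qquad∎$$

## D Bias Error for Both Procedures

**Lemma D.1.** In both cases, $\mathbb E\,\mathcal E(m_Q)\asymp M^{1-b}+(\gamma J)^{-\nu}$.

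*Proof.* Write $m=m_Q$ and $\alpha=\alpha_0$. Let $v$ minimize $\mathcal E(u)+\alpha\|u\|^2$; it does not depend on $Z$. We have
$$m-v=(I-P_0(Q))(u^*-v)-P_0(Q)v.$$
By (5) and (6), $(\mu+\alpha)(1-P_0(\mu))^2\lesssim\mu$ and $(\mu+\alpha)P_0(\mu)^2\lesssim\alpha$. Hence
$$\|m-v\|_{\Sigma+\alpha}^2\le\omega\|m-v\|_{Q+\alpha}^2\lesssim\omega\big(\|u^*-v\|_Q^2+\alpha\|v\|^2\big).$$

By (2), the $L^2$ norm of $\|u^*-v\|_Q^2$ is $\lesssim\|u^*-v\|_\Sigma^2\le\mathcal E(v)$. Also $\|\omega\|_{L^2}\lesssim1$ by Lemma H.2(ii). Cauchy–Schwarz over $Z$, followed by averaging over $w^*$, gives $\mathbb E\|m-v\|_{\Sigma+\alpha}^2\lesssim\Phi(\alpha)$. Expanding the ridge objective around its minimizer,
$$\mathbb E\,\mathcal E(m)+\alpha\,\mathbb E\|m\|^2=\Phi(\alpha)+\mathbb E\|m-v\|_{\Sigma+\alpha}^2\lesssim M^{1-b}+\alpha^\nu.$$

This proves the upper bound, and it also bounds $\alpha\,\mathbb E\|m\|^2$. Thus, for $0<\delta<1$, the definition of $\Phi$ and Lemma C.1 give
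$$\mathbb E\,\mathcal E(m)\ge\Phi(\delta\alpha)-\delta\alpha\,\mathbb E\|m\|^2\ge(c'\delta^\nu-C\delta)(M^{1-b}+\alpha^\nu).$$
Because $\nu<1$, a small constant $\delta$ makes the first factor positive. ∎

## E Variance Error under Normal GD

**Lemma E.1.** $\mathrm{GD\,Var}\asymp(\gamma L)^{1/a}/N$.

*Proof.* By (9), (6) and $\mathbb E\sigma_*^2\asymp1$,
$$\mathrm{GD\,Var}\asymp\frac1N\,\mathbb E\operatorname{tr}\big(\Sigma\widehat\Sigma(\widehat\Sigma+\alpha_0)^{-2}\big).$$
By (4) and (1), the trace is at most $\omega\operatorname{tr}(\Sigma(\Sigma+\alpha_0)^{-1})\lesssim\omega\alpha_0^{-1/a}$, and $\mathbb E\omega\lesssim1$.

For the lower bound, expand the trace in an eigenbasis of $\widehat\Sigma$. Every term is nonnegative. On the event $\omega\le\omega_0$, Lemma H.3(ii) supplies at least $\alpha_0^{-1/a}$ terms of constant order. By Lemma H.2(ii), this event has conditional probability at least $1/2$. ∎

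## F Variance Error for One-pass Batch SGD

### F.1 Upper and lower bounds

**Lemma F.1.** $\mathrm{Var}\asymp\sum_t\kappa_t/B_t$.

*Proof.* With $e=u-u^*$, the Gaussian fourth-moment formula gives $V(u)=R_M(u)\Sigma+\Sigma ee^\top\Sigma$. Thus
$$\sigma^2\Sigma\preceq V(u)\preceq2R_M(u)\Sigma.$$
Let $F=\max_{0\le t\le T}\mathbb E'R_M(u_t)$, which is finite by induction on $t$. By (8),
$$\mathbb E'R_M(u_t)=R_M(\bar u_t)+\operatorname{tr}(\Sigma C_t)\le R_M(0)+2\gamma F\operatorname{tr}\Sigma\le R_M(0)+F/2.$$
So $F\le2R_M(0)$, and $\sigma^2\Sigma\preceq W_t\preceq4R_M(0)\Sigma$. Insert this into (7), take the trace against $\Sigma$, and average over $w^*$. ∎

### F.2 The total influence under WSD

**Lemma F.2.** For $J=T$ or $J=L$,
$$\sum_t\kappa_t\asymp\frac{\log J}J\min\Big\{M,\Big(\frac{\gamma J}{\log J}\Big)^{1/a}\Big\}.$$

*Proof.* Let $\tau=(J^{1/(J-J_{\rm s})}-1)^{-1}\asymp J/\log J$. For $t>J_{\rm s}$ we have $\gamma_t=\tau(\gamma_{t-1}-\gamma_t)$. Summing gives
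$$\Gamma_t=\tau(\gamma_t-\gamma/J)\qquad(t\ge J_{\rm s}).\tag{10}$$
For an eigenvalue $\mu$ of $\Sigma$, put
$$\pi_t(\mu)=\gamma_t\mu P_t(\mu)=P_t(\mu)-P_{t-1}(\mu).$$
Then $\kappa_t=\sum_j\pi_t(\mu_j)^2$, $\pi_t\ge0$ and $\sum_t\pi_t\le1$.

*Upper bound.* By (10), $\gamma_t\le\Gamma_t/\tau+\gamma/J$ for $t\ge J_{\rm s}$. This extends to $t<J_{\rm s}$, where $\gamma_t\le\gamma_{J_{\rm s}}$ and $\Gamma_t\ge\Gamma_{J_{\rm s}}$. With (5), it gives $\pi_t\le1/\tau+1/J$. Also $\pi_t\le\gamma\mu$. Hence
$$\sum_t\pi_t^2\le\max_t\pi_t\lesssim\tau^{-1}\min\{1,\gamma\tau\mu\}.$$
Sum over the eigenvalues using (1).

*Lower bound.* For $t>J_{\rm s}$, (5) and (10) give $1-P_{t-1}\le\Gamma_{t-1}\mu\le(1+\tau)\gamma_t\mu$. Therefore
$$(1+\tau)\sum_t\pi_t^2\ge\sum_{t>J_{\rm s}}(1-P_{t-1})P_t(P_t-P_{t-1})\ge\int_{P_{J_{\rm s}}}^1p(1-p)\,dp.$$
Since $\gamma\tau\gtrsim1$, every $j\le\min\{M,\lceil(\gamma\tau)^{1/a}\rceil\}$ satisfies $\Gamma_{J_{\rm s}}\mu_j\ge\gamma\tau\mu_j/2\gtrsim1$. For these $j$, (5) keeps $P_{J_{\rm s}}(\mu_j)$ bounded away from $1$, so the integral is $\gtrsim1$. ∎

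## G Fluctuation Error for Multi-pass Batch SGD

**Lemma G.1.** $\mathrm{Fluc}\asymp\sum_t\rho_t\kappa_t$.

*Proof.* By (7) and Lemma H.3(iii), it suffices to show, for each $1\le t\le L$, that
$$\mathbb E\operatorname{tr}\big(P_t(\widehat\Sigma)\Sigma P_t(\widehat\Sigma)\,W_{t-1}\big)\asymp\alpha_t^{2-1/a}.\tag{11}$$

**Step 1: the residual identity.** Let $\mathbf y=Zu^*+\boldsymbol\eta$ be the label vector, $r_t=\mathbf y-Zu_t$ the residual vector, and $K=ZZ^\top/N$. GD satisfies $\mathbf y-Z\theta_t=P_{0,t}(K)\mathbf y$. Thus
$$r_t=g_t+P_{0,t}(K)\boldsymbol\eta-Z\Delta_t,\qquad g_t:=P_{0,t}(K)Zu^*=ZP_{0,t}(\widehat\Sigma)u^*.$$
The cross terms vanish under $\mathbb E'$, which leaves
$$\mathbb E'r_tr_t^\top=g_tg_t^\top+\sigma_*^2P_{0,t}(K)^2+ZC_tZ^\top.\tag{12}$$
Since $\gamma\|K\|=\gamma\|\widehat\Sigma\|\le1$, we also have
$$I-2\Gamma_0K\preceq P_{0,t}(K)^2\preceq I.\tag{13}$$

**Step 2: the lower bound.** For $v\in\mathbb R^M$ and $h=Zv$,
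$$v^\top V(u_t)v=\frac1N\sum_ih_i^2r_{t,i}^2-\frac1{N^2}(h^\top r_t)^2.$$
Being a variance, this is a PSD quadratic form in $r_t$. We may therefore replace (12) by its lower bound $\sigma^2P_{0,t}(K)^2$. Using (13) and $K_{ii}=\|z_i\|^2/N$, we obtain
$$W_t\succeq\sigma^2\Big(1-\frac{2\Gamma_0\max_i\|z_i\|^2}N-\frac1N\Big)\widehat\Sigma.$$

By (3) and Lemma H.2(ii), with conditional probability at least $1/2$ we have both $\max_i\|z_i\|^2\le C\log N$ and $\omega\le\omega_0$. On that event $W_t\succeq\frac{\sigma^2}2\widehat\Sigma$ for all $t$, because $\Gamma_0\log N\le c_1N$. Lemma H.3(ii) then gives the lower bound in (11).

**Step 3: moments of the signal residual.** Consider first the unconditioned law of $Z$, setting $g_t=0$ when $\gamma\|\widehat\Sigma\|>1$. For an orthogonal $N\times N$ matrix $O$, the map $Z\mapsto OZ$ preserves this law, fixes $\widehat\Sigma$, and sends $g_t$ to $Og_t$. So $g_t$ is distributed as its length times an independent uniform direction.

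The same holds for $Zu^*$, and $\|g_t\|\le\|Zu^*\|$. Every absolute moment of $g_{t,i}$ is therefore at most that of $z_i^\top u^*$. By (2),
$$\|g_{t,i}^2\|_{L^q}\lesssim q\|u^*\|_\Sigma^2\le qR_M(0).\tag{14}$$
This bound persists after conditioning on $\mathcal G$.

**Step 4: the upper bound.** Let $f_{t,i}=\mathbb E'r_{t,i}^2$ and $F=\max_{t,i}f_{t,i}$, with maxima over $0\le t<L$ and $i\le N$. Then
$$W_t\preceq\frac1N\sum_if_{t,i}z_iz_i^\top\preceq F\widehat\Sigma.$$
By (8), (12) and (13),
$$f_{t,i}\le g_{t,i}^2+\sigma_*^2+\gamma F\|z_i\|^2.\tag{15}$$
Assumption 3.B now gives $F\le2\sigma_*^2+2\max_{t,i}g_{t,i}^2$. Apply (14) with $q=4+\log(NL)$ to get
$$\|\gamma F\|_{L^4}\lesssim\gamma q(NL)^{1/q}R_M(0)\lesssim R_M(0).$$
Here we used $\gamma L\le N$, which implies $\gamma\log(NL)\le2\gamma\log N+\gamma\log(1/\gamma)\lesssim1$. Returning to (15), Hölder's inequality, (2) and (14) yield
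$$\|f_{t,i}\|_{L^2}\lesssim R_M(0).$$

By Lemma H.3(i), the trace in (11) is at most a constant times
$$\frac{\alpha_t^2}N\sum_if_{t-1,i}\cdot\omega^4\cdot z_i^\top(\Sigma+\alpha_t)^{-1}z_i.$$
Apply Hölder's inequality over $Z$ with exponents $(2,4,4)$. By the preceding bound, Lemma H.2(ii), (2) and (1), the three norms are $O(R_M(0))$, $O(1)$ and $O(\alpha_t^{-1/a})$. Averaging over $w^*$ proves the upper bound in (11). ∎

## H Auxiliary Lemmas

We use the following theorem of Davidson and Szarek (2001, Theorem II.13). Let an $n\times k$ matrix, $k\le n$, have independent standard Gaussian entries. For $s\ge0$, with probability at least $1-2e^{-s^2/2}$, all its singular values lie in $[\sqrt n-\sqrt k-s,\ \sqrt n+\sqrt k+s]$.

**Lemma H.1 (Gaussian comparison).** Let $D=\operatorname{diag}(d_j)$ be finite or infinite, with $0\le d_j\lesssim j^{-a}$. Let $G$ have $n\ge4$ rows and independent $\mathcal N(0,1/n)$ entries. With probability at least $1-Ce^{-c'n}$,
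$$D^{1/2}G^\top GD^{1/2}+\alpha\asymp D+\alpha\qquad\text{for all }\alpha\ge n^{-a}.$$

*Proof.* Pad $D$ with zeros if it is finite. Cut the coordinates into consecutive blocks of size $k=\lfloor n/4\rfloor$, giving $G_0,G_1,\dots$ and $D_0,D_1,\dots$. Put $\epsilon=(a-1)/4$. Outside an event of probability at most
$$2e^{-n/32}+2\sum_{\ell\ge1}e^{-n\ell^{2\epsilon}/2}\le Ce^{-c'n},$$
the singular values of $G_0$ lie in $[1/4,7/4]$, and $\|G_\ell\|\le3\ell^\epsilon$ for all $\ell\ge1$. Then
$$\Big\|\sum_{\ell\ge1}G_\ell D_\ell G_\ell^\top\Big\|\lesssim\sum_{\ell\ge1}\ell^{2\epsilon}(\ell k)^{-a}\lesssim n^{-a}.$$
For a unit vector $v$ with first block $v_0$, it follows that
$$\|GD^{1/2}v\|=\|G_0D_0^{1/2}v_0\|+O(n^{-a/2}),\qquad\|D^{1/2}v\|=\|D_0^{1/2}v_0\|+O(n^{-a/2}).$$
The two leading terms are comparable, so $\|GD^{1/2}v\|^2+\alpha\asymp\|D^{1/2}v\|^2+\alpha$. ∎

**Lemma H.2 (The sketch and the sample).**

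(i) With probability $1-\exp(-\Omega(M))$, we have $\widetilde H+\alpha\asymp H+\alpha$ for all $\alpha\ge M^{-a}$, and $\mu_j\asymp j^{-a}$ for all $j\le M$. Here $\widetilde H=H^{1/2}S^\top SH^{1/2}$.

(ii) For such $S$, there is a constant $\omega_0\ge1$ with $\mathbb P(\omega>\omega_0)\le Ce^{-c'N}$. Moreover, $\mathbb E\omega^{16}\lesssim1$.

*Proof.* (i) The comparison is Lemma H.1 with $(D,G)=(H,S)$. The nonzero eigenvalues of $\widetilde H$ are those of $\Sigma$, so the min–max principle gives $\mu_j+M^{-a}\asymp j^{-a}$. The first $4M$ columns of $S$ form a matrix whose least singular value is at least $1/2$, except with probability $2e^{-M/8}$. Hence $\mu_M\ge\lambda_{4M}/4\gtrsim M^{-a}$, and $\mu_j\asymp\mu_j+M^{-a}$.

(ii) In an eigenbasis of $\Sigma$ we can write $Z=\sqrt N\,G\Sigma^{1/2}$. The first claim is then Lemma H.1 with $D=\Sigma$ and $n=N$. We always have $\omega\le1+N^a(\operatorname{tr}\Sigma+\operatorname{tr}\widehat\Sigma)$. By (2) and Cauchy–Schwarz,
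$$\mathbb E\omega^{16}\le\omega_0^{16}+CN^{16a}e^{-c'N/2}\lesssim1.\qquad∎$$

**Lemma H.3 (The spectrum at level $\alpha_t$).** Under the hypotheses of Theorem 3.2, let $Q\in\{\Sigma,\widehat\Sigma\}$ and $0\le t\le L$.

(i) $P_t(Q)\Sigma P_t(Q)\lesssim\omega^4\alpha_t^2(\Sigma+\alpha_t)^{-1}$.

(ii) If $\omega\le\omega_0$, then $Q$ has at least $\alpha_t^{-1/a}$ orthonormal eigenvectors $v$ with $v^\top Qv\asymp v^\top\Sigma v\asymp\alpha_t$. Moreover, $\operatorname{tr}(\Sigma QP_t(Q)^2)\gtrsim\alpha_t^{2-1/a}$.

(iii) For $t\ge1$, $\kappa_t\asymp\gamma_t^2\alpha_t^{2-1/a}$.

*Proof.* (i) By (5), $(\mu+\alpha_t)P_t(\mu)\le\alpha_t(1+\mu)$. Thus (4) gives
$$P_t(Q)\Sigma P_t(Q)\preceq\omega(Q+\alpha_t)P_t(Q)^2\preceq\omega(1+\|Q\|)^2\alpha_t^2(Q+\alpha_t)^{-1}.$$
Again by (4), $\|Q\|\lesssim\omega$ and $(Q+\alpha_t)^{-1}\preceq\omega(\Sigma+\alpha_t)^{-1}$.

(ii) Let $k=\lceil\alpha_t^{-1/a}\rceil$. Since $k\lesssim(\gamma L)^{1/a}\le c_1M$, we have $2k\le M$. For $k<j\le2k$, let $(\hat\mu_j,v_j)$ be the $j$th eigenpair of $Q$. By (4) and the min–max principle,
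$$v_j^\top\Sigma v_j+N^{-a}\asymp\hat\mu_j+N^{-a}\asymp\mu_j+N^{-a}\asymp\alpha_t.$$
The terms $N^{-a}\lesssim c_1\alpha_t$ can be dropped because $c_1$ is small. Since $\gamma$ is small, $\gamma\hat\mu_j\le1/2$, and so $P_t(\hat\mu_j)\ge e^{-2\Gamma_t\hat\mu_j}\gtrsim1$. Each of these $k$ eigenvectors contributes order $\alpha_t^2$ to the trace, and the other contributions are nonnegative.

(iii) We have $\kappa_t=\gamma_t^2\operatorname{tr}(\Sigma^2P_t(\Sigma)^2)$. With $Q=\Sigma$, part (i) and (1) give the upper bound, and part (ii) gives the lower bound. ∎

## I Limitations

The proof uses Gaussian design for the independence of $\eta$ and $z$ and for rotation invariance. The restriction $b<a+1$ enters in Lemmas C.1 and D.1. Both hypotheses are those of CZZ.

The restriction to a stability event cannot be dropped. The next proposition, which is not used in the proofs above, shows that the multi-pass law fails for the unconditional expectation. It also fails if one conditions only on contraction of $\widehat\Sigma$.

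**Proposition I.1.** Fix $c_0\in(0,1)$, and take $M=L=N$, $B_t=1$ and $\gamma=(\log N)^{-2}$. For large $N$, these choices satisfy the four numerical hypotheses of Theorem 3.2. Under Assumptions 1 and 2, with $S$ as in Lemma H.2(i) and no conditioning,
$$\mathbb E\big[\mathcal E(u_L^{\rm mp})\,\mathbf 1\{\gamma\|\widehat\Sigma\|\le c_0\}\big]\to\infty\qquad(N\to\infty).$$

*Proof.* Let $h=\gamma\|z_1\|^2$. Consider the event that $N^{2/3}\le h\le2N^{2/3}$ and $\gamma\|z_i\|^2\le c_0/2$ for all $i\ge2$. On it, $\gamma\|\widehat\Sigma\|\le h/N+c_0/2\le c_0$ for large $N$.

This event has probability $e^{-o(N)}$. To see this, put $X=N^{2/3}/\gamma=o(N)$. The squared top eigencoordinate of $z_1$ lies in $[X,3X/2]$ with probability $e^{-O(X)}$. Independently, with probability tending to one, the other squared coordinates sum to at most $X/2$ (Markov's inequality) and the other samples satisfy their bound (by (3)).

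Let $n=L_{\rm s}-L_{\rm w}\ge c_{\rm s}N$. With probability $N^{-n}(1-1/N)^{N-n}\ge N^{-n}/4$, sample $1$ is drawn at every stable step and at no other step. Fix such a sequence, together with $Z$ and $w^*$.

The iterate is affine in $\eta_1$. The coefficient of $\eta_1$ is zero after warmup and equals $(1-(1-h)^n)z_1/\|z_1\|^2$ after the stable phase. Each decay step at worst halves its norm. Averaging over $\eta_1$ gives
$$\mathbb E_{\eta_1}\mathcal E(u_L^{\rm mp})\ge\sigma^2\mu_M\,4^{-N}\frac{((h-1)^n-1)^2}{\|z_1\|^2}\ge e^{-O(N)}N^{4n/3}.$$
Multiplying by the two probabilities leaves $e^{-O(N)}N^{n/3}$, which tends to infinity. ∎
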